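# The Price of Fixed Recourse

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** In the familiar form of the two-stage model of Beale [2] and Dantzig [6], only the right-hand side is random. Walkup and Wets [15] let all the data be random in the program

$$\inf_{x\ge 0}\; E\big[\,cx+\min\{qy \mid Tx+Wy=p,\ y\ge 0\}\,\big], \tag{1.1}$$

and gave the name *fixed recourse* to the case in which $W$ is constant. Their polyhedrality and Lipschitz theorems use this hypothesis, and it has been standard ever since [16]. It is, however, a hypothesis about the way a program is written. In this paper we ask how much the second stage must grow if a program is rewritten, with the same first-stage variables and the same expected recourse function, so that $W$, $q$ or $T$ is no longer random. The three matrices give three different answers.

In §3 we give the reductions, for programs whose second stage is dual feasible. The matrix $W$ can always be fixed at exponential cost in size. Once $W$ is fixed, the cost vector $q$ can be fixed at cubic cost. If the second stage may contain second-order cone constraints and $x$ is confined to a bounded set, then all randomness can be moved into $p$ at linear cost.

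In §4 we show that, in general, no increase in size allows both $W$ and $T$ to be fixed. We then prove our main result: within linear programming, the exponential cost of fixing $W$ cannot be avoided. We construct a program of size $O(k)$ with two first-stage variables. Its only random data are two entries of $W$, which are equal and uniformly distributed. Every fixed-recourse program with the same expected recourse function has size at least $2^{k/2}$, whatever real matrix it uses and whatever distribution it gives to $(q,p,T)$. If a uniform error $2^{-L}$ is allowed, with $L\ge k^2$, the least size is polynomially related to $\min\{2^k,L\}$.

We have not found the question in the literature. Hanasusanto, Kuhn and Wiesemann [10] compared the two kinds of recourse through the computational hardness of solving (1.1). Buchheim [5] has since shown that strong #P-hardness, which they proved for random recourse, holds for fixed recourse as well. Our separation concerns size and uses no complexity hypothesis. The closest lower bounds are those for representing one polytope by one linear program [7] or by a difference of two [4]. They do not apply here, because each scenario of our example has a small linear program and a competing model may average infinitely many others. The closest reduction of random costs is that of Forcier, Gaubert and Leclère [8]. When the constraint data take finitely many values, they replace the distribution of $q$ by a finitely supported one. We make $q$ constant and place no restriction on the distribution of $(p,T)$.

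**2. Statement of the problem.** Let $x\in R^n$, let $W$ be $m\times\bar n$, and call $s=m+\bar n$ the *size* of (1.1). Vectors of costs and of dual variables are rows. With $\xi$ denoting the scenario, put

$$\varphi(t,q)=\min\{qy\mid Wy=t,\ y\ge0\},\qquad Q(x,\xi)=\varphi(p-Tx,q),\qquad Q(x)=E\,Q(x,\xi). \tag{2.1}$$

The expectation is that of [15], so $Q(x)$ is finite exactly when $Q(x,\cdot)$ is integrable. The function $\varphi(\cdot,q)$ equals $+\infty$ outside the cone $\operatorname{pos}W=\{Wy\mid y\ge0\}$. We use inequalities and free variables freely, since converting them to the form (2.1) changes the size by at most a constant factor.

DEFINITION 2.2. Two programs with the same first-stage variables are *$\varepsilon$-equivalent on $X$* if their functions $Q(x)$ are finite on $X$ and differ there by at most $\varepsilon$. They are *equivalent on $X$* if this holds with $\varepsilon=0$. They are *strongly equivalent* if they are defined on the same probability space and their functions $Q(x,\xi)$ agree for all $x\ge0$ and all $\xi$.

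Strong equivalence preserves the feasible decisions and the whole distribution of the cost. Our linear reductions achieve it. Our lower bounds assume only the weaker notions, which allow the two programs to have unrelated probability spaces.

The first stage must be kept as it is, or the question becomes empty. Indeed, given an extra free first-stage variable $u$, a single random row can impose countably many constraints of the form $u\ge$ (an affine function of $x$). Minimizing $u$ then reproduces any closed convex function.

A *basis* of $W$ is a maximal linearly independent set $B$ of columns. There are at most $2^{\bar n}$ bases. Let $R_B$ be an $\bar n\times m$ matrix whose rows in $B$ form a left inverse of the submatrix $W_B$ and whose other rows vanish. Whenever $\varphi(t,q)$ is finite, there is a basis for which

$$R_Bt\ge0,\qquad qR_BW\le q,\qquad \varphi(t,q)=qR_Bt. \tag{2.3}$$

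We call such a basis *optimal*. For it, $qR_Bt'\le\varphi(t',q)$ for every $t'$.

**3. Reductions.** Throughout this section we assume that $\pi W\le q$ is solvable in every scenario. Each choice made below is made from a nonempty set that depends semialgebraically on the data. It can therefore be made semialgebraically, and the new data are then random variables.

The first reduction is only the familiar list of all optimality and feasibility cuts.

PROPOSITION 3.1. *Every program is strongly equivalent to one of size $O(2^{\bar n}+m)$ in which $W$ and $q$ are fixed.*

*Proof.* The cone $\operatorname{pos}W$ is described by at most $2^{\bar n}+2m$ linear inequalities. On this cone, $\varphi(t,q)$ is the maximum of $qR_Bt$ over the bases satisfying $qR_BW\le q$. Hence $Q(x,\xi)$ is the least $\theta$ satisfying $2^{\bar n}$ constraints $\theta\ge a_j(x,\xi)$ and $2^{\bar n}+2m$ constraints $0\ge b_j(x,\xi)$. Here $a_j$ and $b_j$ are affine in $x$, and constraints are repeated if necessary. The coefficients of $\theta$ are constant. ∎

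When $W$ is already fixed, the enumeration can be avoided. The proof of the next theorem is in Appendix A.

THEOREM 3.2. *Every fixed-recourse program of size $s$ is strongly equivalent to one of size $O(s^3)$ in which $W$ and $q$ are both fixed. The new matrix and cost vector depend only on the old matrix.*

The new second stage consists of multicommodity problems with a unit charge for exceeding capacity. The right-hand sides are arranged so that the shadow prices of capacity reproduce the random costs.

The remaining two reductions rest on one observation. If $r$ generates an extreme ray of a pointed convex cone $\mathcal K$ and $U>0$, then

$$v\in\mathcal K\ \text{ and }\ Ur-v\in\mathcal K \iff v=\lambda r\ \text{ for some }\lambda\in[0,U]. \tag{3.3}$$

A right-hand side can thus select the direction of a vector of variables. For $\mathcal K=R^2_+$ this is essentially Glover's linearization of a product [9].

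PROPOSITION 3.4. *Suppose $\nu$ entries of $W$ are random, each of the form $w^0+\sum_{l=1}^L b_lw^l$ with constants $w^l$ and random $b_l\in\{0,1\}$. Then the program is strongly equivalent to a fixed-recourse program of size $s+O(\nu L)$.*

*Proof.* Let $U=\gamma(\xi)(1+\sum_jx_j)$, where $\gamma(\xi)>0$ is so large that $U$ bounds all components of all basic solutions for all $x\ge0$. Imposing $y_j\le U$ does not change $Q(x,\xi)$.

For each product $b\,y_j$ that occurs, introduce $v,v'\in R^2_+$ with
$$v+v'=U\,(b,1-b),\qquad v_1+v_2=y_j.$$
By (3.3), these equations say that $y_j\le U$ and $v=y_j(b,1-b)$. So $v_1$ may replace $b\,y_j$. The new variables have constant coefficients, and the new right-hand sides are affine in $x$. ∎

PROPOSITION 3.5. *Suppose $\nu$ entries of $(q,T,W)$ are random and $X\subset R^n_+$ is bounded. For $x\in X$, $Q(x,\xi)$ is the value of a conic program with $s+O(\nu)$ variables and equations and $2\nu$ three-dimensional second-order cones, in which only the right-hand side is random.*

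*Proof.* Take $\mathcal K=\{v\in R^3\mid v_1,v_3\ge0,\ v_1v_3\ge v_2^2\}$. For every real $w$, the vector $(1,w,w^2)$ generates an extreme ray of $\mathcal K$. Let $U=U(\xi)>0$ bound the components of $x$ and of all basic solutions for $x\in X$.

If a random entry $w$ multiplies $y_j$, introduce $v,v'\in\mathcal K$ with $v+v'=U(1,w,w^2)$ and $v_1=y_j$. By (3.3), $v_2=wy_j$, and $v_2$ may replace this product. Products $wx_j$ are treated in the same way. ∎

These conic constraints have no interior solution, so the proposition is a statement about representation only. It does show that the obstruction found in the next section is specific to linear second stages.

**4. Lower bounds.** Both arguments of this section start from a principle that is standard in the study of Minkowski summands [13]. If an average of convex functions is affine on a segment, then almost every one of them is affine on it.

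A random $T$ can be absorbed into a random $W$ by copying $x$ into the second stage. With fixed recourse, $T$ is indispensable.

PROPOSITION 4.1. *Let $w$ be uniform on $[0,1]$. No program with fixed $W$ and fixed $T$ has expected recourse function $E(x_1-wx_2)_+$ on $X=[0,1]^2$.*

*Proof.* Suppose there is such a program, and write $g$ for its value in a scenario. Almost surely $g$ is finite at the corners of $X$, and hence finite, convex and polyhedral on $X$. For each $x\in X$, the nonnegative variable $g(0)+g(x)-2g(x/2)$ has mean zero. Using rational $x$ and continuity, we see that almost surely $g$ is affine on every segment $[0,x]$. Its creases therefore lie on rays from the origin.

By (2.3), $X$ is covered by polygons $\{x\in X\mid R_B(p-Tx)\ge0\}$ on which $g$ is affine. Each crease is thus normal to a nonzero row of some matrix $R_BT$, and these rows do not depend on the scenario. So a fixed finite set of rays cuts $X$ into sectors on which almost every $g$ is affine. The expectation is then affine on these sectors too. But it equals $x_1^2/(2x_2)$ for $0<x_1\le x_2$. ∎

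We now describe the main example. For $k\ge1$ put $N=2^k$, $M=4N^2$, and

$$h_i(w)=i^2+\frac{i^2}{M+w+2i},\qquad i=0,1,\dots,N,\quad 0\le w\le1. \tag{4.2}$$

Let $H_w$ be the function on $[0,N]$ that equals $h_i(w)$ at each integer $i$ and is affine between consecutive integers. Let $X_k=[0,N]\times[0,N^2+1]$. The following lemma is proved in Appendix B.

LEMMA 4.3. *Each $H_w$ is convex. There is a program $P_k$ of size $O(k)$, with two first-stage variables and with $w$ uniform on $[0,1]$, such that*
$$Q(x,w)=\big(H_w(x_1)-x_2\big)_+\qquad (x\in X_k).$$
*Two entries of its recourse matrix equal $M+w$. All its other data are fixed integers of $O(k)$ bits. The program satisfies the $W$-condition of* [15].

Thus $P_k$ is feasible with bounded cost throughout $X_k$, and it meets the regularity condition that Walkup and Wets proposed for random recourse.

THEOREM 4.4. *Suppose a program with a fixed real $m\times\bar n$ recourse matrix, and with any distribution of $(q,p,T)$, is $\varepsilon$-equivalent to $P_k$ on $X_k$. Put $d=2m\bar n+1$, or $d=2m+1$ if its cost vector is also fixed. If $d\le2^k$, then $\varepsilon>0$ and*
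$$\log_2(1/\varepsilon)\le 8d^2\bar n+66\,dk .$$

The proof is in Appendix C, and the idea is as follows. The graphs of the functions $H_w$ over $[1,N]$ are disjoint polygonal chains, and $Q(x)$ is affine along every link of every chain. In an exactly equivalent program, a scenario that has a crease along one link must therefore have a crease along the whole chain. That scenario then encodes all the numbers $h_i(w)$ for a single $w$. With $W$ fixed, the intercepts of its affine pieces are bilinear in $q$ and $(p,T)$. They are consequently confined to finitely many subspaces of dimension less than $d$. The functions $h_i$ have distinct poles, so the curve $w\mapsto(h_1(w),\dots,h_d(w))$ meets such a subspace only finitely often.

COROLLARY 4.5. *Let $s_k(\varepsilon)$ be the least size of a fixed-recourse program $\varepsilon$-equivalent to $P_k$ on $X_k$. There are absolute constants $c,C>0$ such that*

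(i) $2^{k/2}\le s_k(0)\le C\,2^k$;

(ii) $c\min\{2^{k/2},L^{1/5}\}\le s_k(2^{-L})\le C\min\{2^k,L\}$ *for every integer $L\ge k^2$;*

(iii) *the least size of an equivalent program with both $W$ and $q$ fixed lies between $2^{k-1}$ and $C\,2^k$.*

*Proof.* On $X_k$ the function $Q(x,w)$ is a maximum of $N+1$ affine functions. This gives the bounds $C\,2^k$, with $W$ and $q$ fixed. Since $|h_i'|\le1$, rounding $w$ down to $L$ binary digits changes $Q(x,w)$ by at most $2^{-L}$. Proposition 3.4 then gives size $O(k+L)=O(L)$.

For the lower bounds, note that $d\le s^2$. If $\varepsilon=0$, Theorem 4.4 forces $d>2^k$, which gives (i) and (iii). If $\varepsilon=2^{-L}$, then either $s^2>2^k$ or
$$L\le8s^5+66s^2k\le 8s^5+66s^2\sqrt L.$$
The latter implies $L\le132^2s^5$. ∎

In particular, the bound of Proposition 3.1 cannot be replaced by $2^{o(s)}$.

One first-stage variable would not suffice for such an example. A convex Lipschitz function on an interval is an affine function plus $\int(x-u)_+\,d\nu(u)$ for some finite measure $\nu$. It is therefore the expected recourse function of a fixed-recourse program with two rows.

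We have not determined where $s_k(0)$ lies between the bounds in (i). Nor do we know whether an exponential bound can occur when the random entries of $W$ are independent and uniformly distributed.

**Appendix A. Proof of Theorem 3.2.** Let $I=[0,1]^{\bar n}$, regarded as a set of cost vectors $u$. For $t\in\operatorname{pos}W$, the function $\varphi(t,\cdot)$ on $I$ is the minimum of $uy$ over the basic feasible solutions $y$. It is therefore concave and polyhedral, and it has Lipschitz constant at most $\gamma\|t\|$, where $\gamma$ depends only on $W$.

We use exact penalization in the following form. Let $\theta$ be concave and polyhedral on $I$, with set of maximizers $Z$. By Hoffman's bound [11], there is $c>0$ such that $\theta(u)\le\max\theta-c\operatorname{dist}(u,Z)$. Consequently, if $f$ has Lipschitz constant less than $\mu c$, then

$$\operatorname*{argmax}_I\,(f+\mu\theta)=\operatorname*{argmax}_Z f. \tag{A1}$$

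Call $v\in I$ *selectable* if it is the unique maximizer on $I$ of a function
$$\theta(u)=ur+\sum_{l=1}^{\bar n}\varphi(t^l,u),\qquad r\in R^{\bar n},\quad t^l\in\operatorname{pos}W .$$

The cells in the next proof are the known regions of costs with common optimal bases [14], [8]. What we need is that their vertices can be selected with only $\bar n$ terms.

LEMMA A2. *There is a finite set of selectable points with the following property. Every $q\in I$ is a convex combination $\sum_{i=0}^{\bar n}c_iv^i$ of points of this set such that*
$$\varphi(t,q)=\sum_i c_i\,\varphi(t,v^i)\qquad\text{for all }t\in\operatorname{pos}W.$$

*Proof.* For a set $S$ of columns with indicator vector $1_S$, put
$$e_S(u)=u1_S-\varphi(W1_S,u).$$
This function is nonnegative, convex and polyhedral on $I$, so its zero set $C_S$ is a polytope. By complementary slackness, $u\in C_S$ if and only if some $\pi$ satisfies $\pi W\le u$ with equality on $S$. Hence, for any $y\ge0$ with support $S$, we have $u\in C_S$ if and only if $\varphi(Wy,u)=uy$.

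Given $q$, let $C$ be the intersection of all the sets $C_S$ that contain $q$. Only finitely many polytopes $C$ arise in this way. For $t\in\operatorname{pos}W$, take a solution $y$ that is optimal for $(t,q)$, and let $S$ be its support. Then $q\in C_S$, so $\varphi(t,u)=uy$ throughout $C$. Thus every function $\varphi(t,\cdot)$ is linear on $C$. By Carathéodory's theorem, it remains only to show that each vertex $v$ of $C$ is selectable.

The vertex $v$ is determined by $\bar n$ linearly independent active inequalities, each taken from the description of some $C_S\supset C$. So $v$ is a vertex of an intersection $Z=C_{S_1}\cap\dots\cap C_{S_{\bar n}}$, with repetitions allowed. Choose $r^0$ so that $ur^0$ is maximized on $Z$ only at $v$. The set of maximizers of $-\sum_le_{S_l}$ on $I$ is $Z$. By (A1), for large $\mu$ the function $ur^0-\mu\sum_le_{S_l}(u)$ is maximized on $I$ only at $v$. It has the required form, with $r=r^0-\mu\sum_l1_{S_l}$ and $t^l=\mu W1_{S_l}$. ∎

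Now consider the linear program
$$\Phi(t^0,\dots,t^{\bar n},r)=\min\Big\{\sum_jz_j\ \Big|\ Wy^l=t^l,\ y^l\ge0\ \ (0\le l\le\bar n),\quad z\ge r+\sum_ly^l,\ z\ge0\Big\}.$$
Its matrix and costs depend only on $W$, and its size is $O(s^2)$. Its value is $+\infty$ unless every $t^l$ lies in $\operatorname{pos}W$. When they all do, duality gives
$$\Phi(t^0,\dots,t^{\bar n},r)=\max_{u\in I}\Big[ur+\sum_{l=0}^{\bar n}\varphi(t^l,u)\Big].$$
Let $v$ be selected by $\theta$, with data $r,t^1,\dots,t^{\bar n}$ and Hoffman constant $c$. By (A1), for every $t\in R^m$ and every $\mu>\gamma\|t\|/c$,

$$\Phi(t,\mu t^1,\dots,\mu t^{\bar n},\mu r)=\varphi(t,v)+\mu\theta(v). \tag{A3}$$

Fix a scenario, and choose $\pi$ with $\pi W\le q$. Write $q-\pi W=\lambda\hat q$ with $\lambda>0$ and $\hat q\in I$. Applying Lemma A2 to $\hat q$ gives
$$\varphi(t,q)=\pi t+\sum_{i=0}^{\bar n}\varphi(\lambda c_it,\,v^i).$$
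This holds for all $t\in R^m$. Outside $\operatorname{pos}W$ both sides are $+\infty$, because some $c_i$ is positive.

Put $t=p-Tx$ and $\mu=\mu_0(\xi)(1+\sum_jx_j)$. Take $\mu_0(\xi)$ so large that (A3) applies to every term of the sum for every $x\ge0$. Then $Q(x,\xi)$ is an affine function of $x$ plus a sum of $\bar n+1$ values of $\Phi$, all of whose arguments are affine in $x$. The affine function is supplied by one further row, which equates it to $y^+-y^-$, with cost $y^+-y^-$. The resulting program has a fixed matrix, fixed costs, and size $O(s^3)$. ∎

**Appendix B. Proof of Lemma 4.3.** In this appendix $x$ is a real variable standing for $x_1$. We first apply to a parabola the reflection device of Ben-Tal and Nemirovski [3] (see also [12]). Let
$$F_j(u)=\max\{2iu-i^2\mid i\in\mathbb Z,\ |i|\le2^j\}.$$
For $j\ge1$ and $a=2^{j-1}$,
$$2av-a^2+F_{j-1}(v-a)=\max_{0\le i\le 2a}(2iv-i^2).$$
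The right side is nondecreasing in $v$, and it equals $F_j(u)$ at $v=|u|$. Hence
$$F_j(u)=\min\{2av-a^2+F_{j-1}(v-a)\mid v\ge u,\ v\ge-u\}.$$
Since $F_0$ has three pieces, the epigraph of $F=F_k$ is the projection of a polyhedron given by $2k+3$ inequalities. Moreover,

$$F(u)=u^2-\operatorname{dist}(u,\mathbb Z)^2\qquad(|u|\le N). \tag{B1}$$

Next define
$$\psi_w(x)=\max_{|i|\le N}\frac{2ix-i^2}{M+w+2i}.$$
All the denominators are positive, so
$$\psi_w(x)\le y\iff F(x-y)\le(M+w)y.$$
These conditions imply $y\ge0$. The epigraph of $\psi_w$ therefore has a description of size $O(k)$ in which $w$ occurs once, in the coefficient $M+w$ of a nonnegative variable. The function $\psi_w$ is convex, with Lipschitz constant at most $2N/(M-2N)\le1/3$.

For an integer $j\in[0,N]$, put $y=j^2/(M+w+2j)$. Then $0\le y\le1/4$, so
$$F(j-y)=2j(j-y)-j^2=(M+w)y.$$
This shows that $\psi_w(j)\le y$, and the term $i=j$ shows that $\psi_w(j)\ge y$. Thus $h_j(w)=j^2+\psi_w(j)$. Consequently $H_w=J+\bar\psi_w$, where $J$ and $\bar\psi_w$ are the piecewise affine interpolants of $x^2$ and $\psi_w$ at the integers. In particular, $H_w$ is convex.

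The breakpoints of $\psi_w$ move with $w$, and we remove them by taking a convex hull. On $[0,N]$ put
$$G_0(x)=\psi_w(x)+4F\Big(\frac{x-1}2\Big)+2x,\qquad G_1(x)=\psi_w(x)+4F\Big(\frac x2\Big)+1 .$$
For $e=0,1$, formula (B1) gives
$$G_e(x)-\psi_w(x)=x^2+1-\operatorname{dist}(x,2\mathbb Z+e+1)^2=J(x)+\operatorname{dist}(x,2\mathbb Z+e).$$
Also $|\psi_w(x)-\bar\psi_w(x)|\le\frac23\operatorname{dist}(x,\mathbb Z)$. Therefore $G_e\ge H_w$, with equality at the integers of parity $e$. It follows that the epigraph of $H_w$ is the convex hull of the epigraphs of $G_0$ and $G_1$.

The epigraph of $G_e$, with points $(x,\theta)$, is the projection of a system $D_e(x,\theta,z)\ge b_e$ of size $O(k)$. Following Balas [1], the convex hull consists of the points $(x^0+x^1,\ \theta^0+\theta^1)$ for which
$$D_e(x^e,\theta^e,z^e)\ge\lambda_eb_e,\quad \lambda_e\ge0\quad(e=0,1),\qquad\lambda_0+\lambda_1=1$$
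can be satisfied. The case $\lambda_e=0$ adds no extra points, since it forces $x^e=0$ and $\theta^e\ge0$.

Let $P_k$ minimize $y_0\ge0$ subject to this system and to
$$x^0+x^1=x_1,\qquad y_0\ge\theta^0+\theta^1-x_2.$$
Its value on $X_k$ is $(H_w(x_1)-x_2)_+$. The entry $M+w$ occurs once in each $D_e$. The other data are integers of $O(k)$ bits once the factors $1/2$ are cleared.

Finally, for each $x\in X_k$ and each $w$, the construction provides an optimal solution whose components, slacks included, are $O(N^2)$. After passing to the form (2.1), we may therefore add a row requiring the sum of all the variables and one new slack to equal a suitable integer of order $kN^2$. This does not change the value on $X_k$. The new row is strictly positive, so the $W$-condition holds by [15, Corollary 3.13]. ∎

**Appendix C. Proof of Theorem 4.4.** It suffices to prove the inequality for $0<\varepsilon\le1$. It is trivial for larger $\varepsilon$, and equivalent programs are $\varepsilon$-equivalent for every $\varepsilon>0$.

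In this appendix,
$$Q(x)=\int_0^1\big(H_v(x_1)-x_2\big)_+\,dv$$
belongs to $P_k$. The symbols $W,q,p,T$ and $E$ refer to the fixed-recourse program, and $g(x)$ denotes its second-stage value. Thus $g(x)$ is integrable and $|Eg(x)-Q(x)|\le\varepsilon$ for each $x\in X_k$. Almost surely $g$ is finite at the corners of $X_k$, and hence on all of $X_k$. We discard the other scenarios.

Put
$$\Lambda=8N^2,\qquad\delta=\sqrt\varepsilon/\Lambda,\qquad\rho=\Lambda^2\delta+2\varepsilon/\delta=3\Lambda\sqrt\varepsilon .$$
For $1\le i\le N$ and $0\le w\le1$,

$$M+w+2i\le\Lambda,\qquad 1\le h_i(w)\le N^2+\tfrac14,\qquad \Lambda^{-2}\le-h_i'(w)\le1. \tag{C1}$$

Let $z_i(w)=(i,h_i(w))$ for $1\le i\le d$. Let $B_i(w)$ be the first basis, in some fixed order, that is optimal at the point $z_i(w)$. Write $T^1,T^2$ for the columns of $T$, and put
$$\alpha_i(w)=qR_{B_i(w)}(p-iT^1),\qquad\sigma_i(w)=qR_{B_i(w)}T^2 .$$
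By (2.3),

$$g(i,x_2)\ge\alpha_i(w)-\sigma_i(w)\,x_2,\quad\text{with equality at }x_2=h_i(w). \tag{C2}$$

The first lemma says that a scenario has nearly the same vertical slope at neighboring vertices of a chain.

LEMMA C3. *For every $w\in[0,1]$,*
$$|E\sigma_i(w)-w|\le\rho\quad(1\le i\le d),\qquad E\,|\sigma_{i+1}(w)-\sigma_i(w)|\le8\rho\quad(1\le i<d).$$

*Proof.* We suppress the argument $w$. Define
$$\sigma_i^-=\frac{g(i,h_i)-g(i,h_i+\delta)}\delta,\qquad\sigma_i^+=\frac{g(i,h_i-\delta)-g(i,h_i)}\delta .$$
The points used lie in $X_k$ by (C1), and $\sigma_i^-\le\sigma_i\le\sigma_i^+$ by (C2).

The derivative of $-Q(i,\cdot)$ at $x_2$ is the length of the set $\{v\in[0,1]\mid h_i(v)>x_2\}$. This length equals $w$ at $x_2=h_i(w)$, and by (C1) it is $\Lambda^2$-Lipschitz in $x_2$. Hence
$$E\sigma_i^-\ge w-\rho,\qquad E\sigma_i^+\le w+\rho.$$
This proves the first assertion, and it also gives $E(\sigma_i^+-\sigma_i^-)\le2\rho$.

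For $x_1\in[i,i+1]$, the value $H_v(x_1)$ decreases in $v$. Therefore
$$Q\big(x_1,H_w(x_1)\big)=\int_0^w\big(H_v(x_1)-H_w(x_1)\big)\,dv,$$
which is affine in $x_1$. So $Q$ is affine on the segment $[z_i,z_{i+1}]$. If $z$ is the midpoint of this segment, then
$$\kappa=g(z_i)+g(z_{i+1})-2g(z)$$
satisfies $\kappa\ge0$ and $E\kappa\le4\varepsilon$.

Take an affine minorant of $g$ that is exact at $z$, and let $-\tau$ be its slope in $x_2$. Its gaps below $g$ at $z_i$ and $z_{i+1}$ are nonnegative and sum to $\kappa$. For $j=i,i+1$ it follows that
$$g(j,h_j\pm\delta)\ge g(z_j)-\kappa\mp\tau\delta.$$
Equivalently, $\sigma_j^-\le\tau+\kappa/\delta$ and $\sigma_j^+\ge\tau-\kappa/\delta$. Hence $|\sigma_j-\tau|\le\sigma_j^+-\sigma_j^-+\kappa/\delta$, and
$$|\sigma_{i+1}-\sigma_i|\le(\sigma_i^+-\sigma_i^-)+(\sigma_{i+1}^+-\sigma_{i+1}^-)+2\kappa/\delta .$$
The right side has mean at most $4\rho+8\varepsilon/\delta\le8\rho$. ∎

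The second lemma is a quantitative form of the linear independence of the functions $h_i$. Put
$$\Gamma=4^{d\bar n},\qquad\Delta=\frac1{2d\Gamma},\qquad\eta=\frac{\Delta^d}{d(d+1)\Lambda^{2d}} .$$

LEMMA C4. *Given at most $\Gamma$ vectors $a\in R^d$ with $\|a\|_1=1$, there is $w\in[0,\frac12]$ such that $\big|\sum_{i=1}^da_ih_i(w)\big|\ge\eta$ for all of them.*

*Proof.* Consider the $d\Gamma+1$ multiples of $\Delta$ in $[0,\frac12]$. It suffices to show that, for each $a$, the inequality fails at no more than $d$ of these points.

The polynomial
$$P(w)=\prod_{i=1}^d(M+w+2i)\cdot\sum_{i=1}^da_ih_i(w)$$
has degree at most $d$. Choose $j$ with $|a_j|\ge1/d$. Then
$$|P(-M-2j)|=|a_j|\,j^2\prod_{i\ne j}|2i-2j|\ge1/d .$$
If the inequality failed at $d+1$ of the points, then $|P|<\eta\Lambda^d$ at each of them. These points are at least $\Delta$ apart and lie within $\Lambda$ of $-M-2j$. Lagrange interpolation would then give
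$$|P(-M-2j)|<(d+1)\,\eta\Lambda^d(\Lambda/\Delta)^d=1/d,$$
a contradiction. ∎

*Proof of Theorem 4.4.* Call a list of bases $(B_1,B_1',\dots,B_d,B_d')$ a *pattern*. There are at most $\Gamma$ patterns. For a given pattern, the $d$ quantities

$$A_i=q\,(R_{B_i'}-R_{B_i})\,(p-iT^1) \tag{C5}$$

are linear forms in the $2m\bar n$ products $q_jp_l$ and $q_jT^1_l$. If $q$ is fixed, they are linear forms in the $2m$ entries of $p$ and $T^1$. The coefficients of these forms are constant, because $W$ is fixed. In both cases there are more forms than variables. So each pattern has a vector $a$ with $\|a\|_1=1$ and $\sum_ia_iA_i=0$ identically.

Choose $w$ by Lemma C4 for these vectors, and put $w'=w+\eta/2\le1$. In each scenario take the pattern $B_i=B_i(w)$, $B_i'=B_i(w')$, and let $a$ be its vector. Then $A_i=\alpha_i(w')-\alpha_i(w)$. Put $\beta_i=\sigma_i(w')-\sigma_i(w)$.

The affine function $A_i-\beta_ix_2$ is the difference of two of the supporting lines (C2). It is nonnegative at $x_2=h_i(w')$ and nonpositive at $x_2=h_i(w)$. Since $0<h_i(w)-h_i(w')\le\eta/2$, we obtain
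$$\beta_i\ge0,\qquad|\beta_ih_i(w)-A_i|\le\beta_i\,\eta/2 .$$
Therefore, in every scenario,
$$\begin{aligned}
\eta\beta_1&\le\Big|\sum_ia_i\big(\beta_1h_i(w)-A_i\big)\Big|\\
&\le\max_i\Big(|\beta_1-\beta_i|\,h_i(w)+\beta_i\,\frac\eta2\Big)\\
&\le\frac\eta2\,\beta_1+\Lambda\sum_{i<d}|\beta_{i+1}-\beta_i| .
\end{aligned}$$
Lemma C3 gives $E\beta_1\ge\eta/2-2\rho$ and $E|\beta_{i+1}-\beta_i|\le16\rho$. Taking expectations,
$$\frac\eta2\Big(\frac\eta2-2\rho\Big)\le16\Lambda d\rho .$$
Hence $\eta^2/4\le17\Lambda d\rho=51\Lambda^2d\sqrt\varepsilon$, and so
$$\varepsilon\ge\Big(\frac{\eta}{15\Lambda d}\Big)^4.$$

Finally, since $\Lambda=2^{2k+3}$ and $3\le d\le2^k$,
$$\log_2(1/\eta)\le2d^2\bar n+d(5k+7)+2k+1,\qquad\log_2(15\Lambda d)\le3k+7 .$$
It follows that
$$\log_2(1/\varepsilon)\le8d^2\bar n+4d(5k+7)+20k+32\le8d^2\bar n+66\,dk .\qquad∎$$
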